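\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{property}{{\bf Property}}

\begin{document}

\title{A short proof that the optimal frame length in Dynamic-Frame Aloha equals the known backlog}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Dynamic-Frame Aloha a reader chooses the length of each frame so as to identify $n$ tags in the fewest slots on average. Barletta, Borgonovo and Cesana showed that, when $n$ is known and every frame is run to its end, the unique best choice is a frame as long as the current backlog. Their proof combines asymptotic expansions with numerical verification of an initial range of $n$. We give a short, self-contained proof that treats all $n$ together, uses no asymptotic estimate, and can be checked by hand. The same tools show that the optimal average length is $ne-\zeta\ln n+\mathcal{O}(1)$, with $\zeta=-0.5/\ln(1-e^{-1})$.
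\end{abstract}

\section{Introduction}

Protocols of the Aloha family \cite{abramson} resolve collisions by random retransmission. One of their main uses today is radio frequency identification, where a reader has to hear once from each tag of a population. In Dynamic-Frame Aloha (DF-Aloha) the reader announces a frame of $r$ slots of equal duration, and each unidentified tag answers in one of them, chosen uniformly and independently. A tag is identified exactly when it is alone in its slot. The other tags form the backlog, for which a new frame is announced when the current one has ended. We assume that the initial population size is known, so that the reader always knows the backlog $n$.

Schoute \cite{schoute} introduced the protocol and proposed to match the frame to the backlog, since $r=n$ maximizes the fraction of successful slots expected in a frame. The quantity of interest, however, is the average length of the whole identification period (IP), and a choice that is best for one frame need not be best for the IP. Optimal frame lengths can be computed recursively, also when only the distribution of $n$ is known \cite{zhu}, but a computation settles finitely many values of $n$.

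The optimality of $r=n$ for every $n$ is the main theorem of Barletta, Borgonovo and Cesana \cite{bbc}, and theirs is the only earlier proof we know. They study the error $\eps(n)=ne-L(n)$, where $L(n)$ is the average IP under this rule. Four inductions bound $\eps$ and its increments from both sides, by means of Taylor polynomials and moments up to the fifth order. Three ranges of $r$ are then examined. Each of these steps holds beyond a threshold on $n$ that is not made explicit, and is completed by numerical verification below it.

Here we prove the same theorem without thresholds. We keep from \cite{bbc} the error $\eps$ and the plan of combining bounds on its increments with stochastic dominance. The simplification comes from comparing $\eps$ with two functions, a rational function and a harmonic sum, whose average change over a frame is known \emph{exactly}. Taylor estimates are then replaced by term-by-term comparisons, and bounds on the size of $\eps$ are no longer needed. The only numerical information used is
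\begin{equation}
19/7<e<49/18. \label{eq:e}
\end{equation}

One of the dominance relations, stated in \cite[Appendix A]{bbc}, says that an extra slot stochastically reduces the backlog. It has since been studied as the \emph{lonely passenger problem}, and proved by T\'oth \cite{toth} with couplings and by Haslegrave \cite{haslegrave} with a reassignment argument. We do not rely on these proofs. As in \cite{toth}, we condition on the number of occupied slots; we then conclude in a few lines from the log-concavity of the Ward numbers. The latter is classical \cite{kurtz}, and we include its proof. The other tools, size biasing (see \cite{penrose} for its use in occupancy problems) and factorial moments \cite{feller}, are standard.

Section \ref{sec:analysis} starts with a criterion for monotonicity, Lemma \ref{lem:crit}. Lemmas \ref{lem:lower} and \ref{lem:upper} apply it to bound the increments of $\eps$. Theorem \ref{th:asym}, a byproduct that is not used afterwards, recovers the asymptotic behaviour found in \cite{bbc}, without the explicit additive constants given there. Theorem \ref{th:main} is the main result. Appendix \ref{app:A} proves the dominance relations and Appendix \ref{app:B} contains the computations on a single frame. Neither appendix uses the lemmas or theorems of Section \ref{sec:analysis}.

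\section{Analysis}\label{sec:analysis}

In a frame $(n,r)$, with $n\ge1$ tags and $r\ge1$ slots, let $\cS_{n,r}$ be the number of successes and $\cR_{n,r}=n-\cS_{n,r}$ the new backlog. With the convention $0^0=1$, put
\[
S_{n,r}=\E[\cS_{n,r}]=n\left(1-\frac1r\right)^{n-1},\qquad g_{n,r}=eS_{n,r}-r .
\]
In all notation the index $r$ is dropped when $r=n$. We also write
\[
p_n=\frac{S_n}{n},\qquad x_n=\frac{S_n}{n+1}.
\]
The facts we need about the explicit sequences $g_n$, $p_n$ and $x_n$ are in Property \ref{pr:g} of Appendix \ref{app:B}.

Following \cite{bbc}, we call Selected Strategy the rule $r=n$. Its average IP is determined by $L(0)=0$ and
\[
L(n)=n+\E[L(\cR_n)],\qquad n\ge1,
\]
because $\PR(\cR_n=n)<1$. In particular $L(2)=4$. A first frame of length $r$, followed by the Selected Strategy, gives the average IP
\[
L(n,r)=r+\E[L(\cR_{n,r})].
\]

Define the \emph{drift} of a function $f$ over a frame as
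\[
D_{n,r}f=f(n)-\E[f(\cR_{n,r})].
\]
In terms of $\eps(n)=ne-L(n)$, the two relations above read
\begin{equation}
D_n\eps=g_n,\qquad L(n,r)-L(n)=D_{n,r}\eps-g_{n,r}. \label{eq:basic}
\end{equation}

A frame never leaves exactly one tag, so the value $f(1)$ does not enter $\E[f(\cR_{n,r})]$. Accordingly, we call $f$ \emph{monotone} if
\[
f(0)\le f(2)\le f(3)\le f(4)\le\cdots .
\]
Lemma \ref{lem:dom} of Appendix \ref{app:A} shows that, for monotone $f$,
\begin{align}
\E[f(\cR_n)]&\le \E[f(\cR_{n+1})], \label{eq:domn}\\
D_{n,r}f&\le D_{n,r+1}f. \label{eq:domr}
\end{align}

\begin{lemma}\label{lem:crit}
If $f(0)\le f(2)$ and $D_nf\le D_{n+1}f$ for all $n\ge2$, then $f$ is monotone.
\end{lemma}
\begin{IEEEproof}
Suppose that $f(0)\le f(2)\le\dots\le f(n)$, with $n\ge2$, and let $\delta=f(n+1)-f(n)$. The function $\tilde f(j)=f(\min\{j,n\})$ is monotone. By the hypothesis and (\ref{eq:domn}),
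\begin{align*}
\delta&\ge \E[f(\cR_{n+1})]-\E[f(\cR_n)]\\
&=\E[\tilde f(\cR_{n+1})]-\E[\tilde f(\cR_n)]+\delta\,\PR(\cR_{n+1}=n+1)
\ \ge\ \delta\,\PR(\cR_{n+1}=n+1).
\end{align*}
The last probability is less than one, so $\delta\ge0$.
\end{IEEEproof}

We first bound the increments of $\eps$ from below.

\begin{lemma}\label{lem:lower}
Let $\ell(j)=2j/(j+1)$. Then $\eps-\ell$ is monotone, and hence so is $\eps$.
\end{lemma}
\begin{IEEEproof}
We have $D_n\ell=2V_n/(n+1)$, where
\[
V_n=\E\left[\frac{\cS_n}{\cR_n+1}\right]=\E\left[\frac{n+1}{\cR_n+1}\right]-1 .
\]
Identity (\ref{eq:biasS}) of Appendix \ref{app:A}, applied to $f(j)=1/(j+1)$, gives $V_{n+1}=p_{n+1}(1+V_n)$. Now $V_1=V_2=1$, and $p_n$ is decreasing and larger than $e^{-1}$. By induction, $V_n$ is non-increasing and $V_n>1/(e-1)>5/9$.

The quantity $(n+1)(n+2)/(4n^2)$ equals $3/4$ for $n=2$ and is at most $5/9$ for $n\ge3$, so it is less than $V_n$. Using Property \ref{pr:g}b we obtain, for $n\ge2$,
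\[
D_n\ell-D_{n+1}\ell\ \ge\ \frac{2V_n}{(n+1)(n+2)}\ >\ \frac1{2n^2}\ >\ g_n-g_{n+1}.
\]
Thus $D_n(\eps-\ell)=g_n-D_n\ell$ increases for $n\ge2$. Moreover $\eps(0)=\ell(0)=0$ and $\eps(2)=2e-4>4/3=\ell(2)$, so Lemma \ref{lem:crit} applies.
\end{IEEEproof}

For the bound from above we use the harmonic sum $H(j)=\sum_{i=1}^{j}1/(i+1)$. Let $(s)_k=s(s-1)\cdots(s-k+1)$ and $Q_k(n,r)=\E[(\cS_{n,r})_k]/(n+1)_k$. By Property \ref{pr:H} of Appendix \ref{app:B},
\begin{equation}
D_{n,r}H=\sum_{k=1}^{n}\frac{Q_k(n,r)}{k},\qquad Q_k(n)=x_nx_{n-1}\cdots x_{n-k+1}. \label{eq:DH}
\end{equation}

\begin{lemma}\label{lem:upper}
Let $h(0)=0$ and $h(j)=\frac53H(j)+\frac1{18}$ for $j\ge1$. Then $h-\eps$ is monotone.
\end{lemma}
\begin{IEEEproof}
By definition,
\begin{equation}
D_{n,r}h=\frac53D_{n,r}H+\frac1{18}\PR(\cR_{n,r}=0). \label{eq:Dh}
\end{equation}
Let $n\ge2$. Property \ref{pr:g}c states that $x_1=1/2$ and $1/3=x_2\le x_3\le\dots<e^{-1}$. Hence $Q_k(n+1)\ge Q_k(n)$ for $k\le n-1$, and in comparing the sums (\ref{eq:DH}) for $n+1$ and $n$ we may discard these terms. With $\Pi=x_2\cdots x_n\le1/3$, the remaining ones give
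\[
D_{n+1}H-D_nH\ \ge\ \Pi\left(\frac{x_{n+1}}{n}+\frac{x_{n+1}}{2(n+1)}-\frac1{2n}\right)
\ \ge\ -\frac{\Pi}{6n(n+1)}\ \ge\ -\frac1{18n(n+1)}.
\]
We also have
\begin{equation}
\PR(\cR_n=0)=\frac{n!}{n^n}\le\frac2{n^2}, \label{eq:P0}
\end{equation}
which is at most $3/(n(n+1))$. Therefore, by (\ref{eq:Dh}) and Property \ref{pr:g}b,
\[
D_nh-D_{n+1}h\ \le\ \left(\frac5{54}+\frac16\right)\frac1{n(n+1)}=\frac{7}{27n(n+1)}\ <\ g_n-g_{n+1}.
\]
Thus $D_n(h-\eps)=D_nh-g_n$ increases for $n\ge2$. Finally $h(2)=13/9>2e-4=\eps(2)$ by (\ref{eq:e}), so Lemma \ref{lem:crit} applies.
\end{IEEEproof}

The drifts just computed also yield the asymptotic behaviour of the Selected Strategy.

\begin{theorem}\label{th:asym}
We have $L(n)=ne-\zeta\ln n+\mathcal{O}(1)$, with $\zeta=-0.5/\ln(1-e^{-1})$. In particular, the efficiency $n/L(n)$ tends to $e^{-1}$.
\end{theorem}
\begin{IEEEproof}
From $p_i>e^{-1}$ we get $Q_k(n)\ge e^{-k}(1-k/(n+1))$. From Property \ref{pr:g}c we get $Q_k(n)\le e^{-k}$ for $k<n$, and $Q_n(n)\le e^{1-n}$. So $D_nH=-\ln(1-e^{-1})+\mathcal{O}(1/n)$. Since $g_n=1/2+\mathcal{O}(1/n)$, it follows that $D_n(\eps-\zeta H)=\mathcal{O}(1/n)$, whereas $D_n\ell>1/(n+1)$.

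For a large constant $C$, both functions $u=C\ell\pm(\eps-\zeta H)$ therefore satisfy $u(0)=0$ and $u(n)\ge\E[u(\cR_n)]$ for all $n\ge1$. By induction they are non-negative. Hence $|\eps-\zeta H|\le2C$, and $H(n)=\ln n+\mathcal{O}(1)$ completes the proof.
\end{IEEEproof}

We come to the main result.

\begin{theorem}\label{th:main}
For all integers $n,r\ge1$ with $r\ne n$ we have $L(n,r)>L(n)$. Consequently, among all rules for choosing the frame lengths, including randomized and history-dependent ones, the average IP is minimized exactly by those that, with probability one, set every frame length equal to the backlog.
\end{theorem}
\begin{IEEEproof}
Since $L(1,r)=r$, let $n\ge2$. By (\ref{eq:basic}) we have to show that $D_{n,r}\eps>g_{n,r}$. For $m\ge1$ and $r\ge2$, the ratio $S_{m+1,r}/S_{m,r}=(m+1)(r-1)/(mr)$ gives
\begin{equation}
g_{m,r}-g_{m+1,r}=(r+g_{m,r})\,\frac{m+1-r}{mr}. \label{eq:step}
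\end{equation}
As $r+g_{m,r}=eS_{m,r}>0$, the sequence $m\mapsto g_{m,r}$ has a maximum at $m=r$ and decreases afterwards.

\textbf{Part I.} Let $r<n$. Since $\eps$ is monotone, $D_{n,r}\eps\ge0$, so we may assume $g_{n,r}\ge0$. This excludes $r=1$, because $g_{n,1}=-1$. With $y=(n-r)/r$, we show that
\begin{equation}
D_{n,r}\eps\ \ge\ g_n-y\ >\ g_{n,r}. \label{eq:chain}
\end{equation}

The sums $U_n=\sum_{k=1}^nQ_k(n)$ satisfy $U_1=1/2$ and $U_n=x_n(1+U_{n-1})$, with $x_n<e^{-1}<7/19$ for $n\ge2$. By induction $U_n\le7/12$. Property \ref{pr:H}c states that $Q_k(n)-Q_k(n,r)\le kyQ_k(n)$, and (\ref{eq:P0}) gives $\PR(\cR_n=0)\le1/(2(n-1))\le y/2$. Applying (\ref{eq:domr}) to the monotone function $h-\eps$, and then (\ref{eq:DH}) and (\ref{eq:Dh}), we find
\[
g_n-D_{n,r}\eps\ \le\ D_nh-D_{n,r}h\ \le\ \frac53\cdot\frac7{12}\,y+\frac1{18}\cdot\frac y2=y .
\]
This is the first inequality in (\ref{eq:chain}).

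For the second, let $r\le m<n$, so that $g_{m,r}\ge g_{n,r}\ge0$. If $m=r$, the right side of (\ref{eq:step}) is $1/r+g_r/r^2$, where $g_r>1/2$. If $m>r$, it is at least $(m+1-r)/m\ge2/(r+1)$. Since $r\ge2$, in both cases
\[
g_{m,r}-g_{m+1,r}\ >\ \frac1r+\frac1{2r^2}\ >\ \frac1r+g_m-g_{m+1},
\]
the last step being Property \ref{pr:g}b. Summing over $m=r,\dots,n-1$ gives $g_r-g_{n,r}>y+g_r-g_n$, as required.

\textbf{Part II.} Let $r>n$. By (\ref{eq:domr}) applied to $\eps$, Property \ref{pr:g}a, and the remark after (\ref{eq:step}),
\[
D_{n,r}\eps\ \ge\ D_n\eps=g_n\ >\ g_r\ \ge\ g_{n,r}.
\]

\textbf{Part III.} Take any rule with a finite average IP. Let $N_t$ be the backlog before frame $t$, with $N_1=n$, and let $r_t$ be the length of that frame. Put $\Gamma_t=L(N_t,r_t)-L(N_t)$, and $r_t=\Gamma_t=0$ once $N_t=0$. Then $\E[\Gamma_t]=\E[r_t]+\E[L(N_{t+1})]-\E[L(N_t)]$. The IP ends with probability one and $N_t\le n$, so $\E[L(N_t)]\to0$. Summing over $t$,
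\[
\E\Big[\sum_t r_t\Big]=L(n)+\sum_t\E[\Gamma_t].
\]
We have shown that $\Gamma_t\ge0$, with equality exactly when $r_t=N_t$. This proves the last assertion.
\end{IEEEproof}

\section{Conclusions}

For DF-Aloha with known backlog and frames run to their end, the optimality of the rule $r=n$ follows from two dominance relations and from the exact drifts of two elementary functions. Every inequality in the proof of optimality is explicit, and the only non-trivial value of the average IP that has to be computed is $L(2)=4$. The argument does not address unknown population sizes or frames that may be restarted.

\appendices
\section{}\label{app:A}

We use Chebyshev's association inequality: if $u$ and $v$ are non-decreasing on the finite range of a random variable $X$, then $\E[u(X)v(X)]\ge\E[u(X)]\,\E[v(X)]$. It follows by expanding $\E[(u(X)-u(X'))(v(X)-v(X'))]\ge0$, with $X'$ an independent copy of $X$. The inequality is reversed if $u$ is non-increasing.

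For $m\ge1$, the Ward number $W_m(c)$ counts the partitions of a set of $m+c$ elements into $c$ blocks of size at least two. It is positive for $1\le c\le m$, and is zero for all other integers $c$. Distinguishing whether the last element lies in a block of size more than two or exactly two, we get
\begin{equation}
W_{m+1}(c)=c\,W_m(c)+(m+c)\,W_m(c-1). \label{eq:ward}
\end{equation}
The next lemma is a special case of the result of Kurtz \cite{kurtz} on triangular recurrences.

\begin{lemma}\label{lem:ward}
For all $m\ge1$ and all $c$ we have $W_m(c-1)W_m(c+1)\le W_m(c)^2$.
\end{lemma}
\begin{IEEEproof}
The case $m=1$ is trivial. In passing from $m$ to $m+1$ we may assume $2\le c\le m$, since otherwise the left side vanishes. Put $t=W_m(c)/W_m(c-1)$ and $w=W_m(c)+W_m(c-1)$. By induction, $W_m(c+1)\le tW_m(c)$ and $W_m(c-2)\le W_m(c-1)/t$. Then (\ref{eq:ward}) gives
\[
W_{m+1}(c+1)\le t\,\big(W_{m+1}(c)+w\big),\qquad W_{m+1}(c-1)\le t^{-1}\big(W_{m+1}(c)-w\big),
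\]
and it suffices to multiply these inequalities.
\end{IEEEproof}

\begin{lemma}\label{lem:dom}
If $f(0)\le f(2)\le f(3)\le\cdots$, then for all $n,r\ge1$:
\begin{enumerate}
\item[a)] $\E[f(\cR_n)]\le\E[f(\cR_{n+1})]$;
\item[b)] $\E[f(\cR_{n,r+1})]\le\E[f(\cR_{n,r})]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
a) Given that a specified tag succeeds in a frame $(n+1,n+1)$, the other tags and slots form a frame $(n,n)$ with the same new backlog. Summing over the tags we obtain, for any function $f$,
\begin{equation}
\E[\cS_{n+1}f(\cR_{n+1})]=S_{n+1}\,\E[f(\cR_n)]. \label{eq:biasS}
\end{equation}
Since $\cS_{n+1}=n+1-\cR_{n+1}$, for monotone $f$ Chebyshev's inequality bounds the left side from above by $S_{n+1}\E[f(\cR_{n+1})]$.

b) Write $\cR=\cR_{n,r+1}$, and let $\cE$ be the number of empty slots in this frame. Given that a specified slot is empty, the other slots form a frame $(n,r)$. Summing over the slots,
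\[
\E[\cE f(\cR)]=\E[\cE]\,\E[f(\cR_{n,r})],\qquad \E[\cE]>0 .
\]
By Chebyshev's inequality it is enough to show that $\E[f(\cR)\mid\cE]$ is non-decreasing in $\cE$.

The occupied slots partition the tags into $n-m$ blocks, where $m=\cE+n-r-1$. Given $m$, all partitions with $n-m$ blocks are equally likely, since each arises from the same number of slot assignments. We compare the conditional laws of $\cR$ for two possible values $m$ and $m+1$. If $m=0$, then $\cR=0$ and there is nothing to prove, so let $m\ge1$.

A partition with $n-m$ blocks, of which $c$ have size at least two, has $\cR=m+c$. Hence $\PR(\cR=j\mid m)$ is proportional to $\binom nj W_m(j-m)$. Put $c=j-m$. For $c\le0$ both laws vanish at $j$. For $1\le c\le m$ and $j\le n$, by (\ref{eq:ward}), the ratio $\PR(\cR=j\mid m+1)/\PR(\cR=j\mid m)$ is a positive constant times
\[
\frac{W_{m+1}(c-1)}{W_m(c)}=(c-1)\frac{W_m(c-1)}{W_m(c)}+(m+c-1)\frac{W_m(c-2)}{W_m(c)} .
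\]
By Lemma \ref{lem:ward} both fractions on the right are non-decreasing in $c$, and so is the whole expression. For $c>m$ we have $\PR(\cR=j\mid m)=0$.

Therefore $\PR(\cR=j\mid m+1)-\PR(\cR=j\mid m)$ is non-positive up to some value of $j$ and non-negative afterwards. These differences sum to zero and vanish at $j=1$, so $\E[f(\cR)\mid m+1]\ge\E[f(\cR)\mid m]$.
\end{IEEEproof}

\section{}\label{app:B}

\begin{property}\label{pr:g}
The sequences $g_n=eS_n-n$, $p_n=S_n/n$ and $x_n=S_n/(n+1)$ satisfy:
\begin{enumerate}
\item[a)] $g_n$ and $p_n$ are strictly decreasing, $g_n>1/2$, $p_n>e^{-1}$, and $g_n=1/2+\mathcal{O}(1/n)$;
\item[b)] $\dfrac{7}{24n(n+1)}<g_n-g_{n+1}<\dfrac1{2n^2}$ for $n\ge2$;
\item[c)] $x_1=1/2$ and $1/3=x_2\le x_3\le x_4\le\dots<e^{-1}$.
\end{enumerate}
\end{property}
\begin{IEEEproof}
a) For $0<z<1$,
\[
e(1-z)^{1/z-1}=\exp\Big(\sum_{k\ge1}\frac{z^k}{k(k+1)}\Big)=1+z\gamma(z),
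\]
where $\gamma(z)=\frac12+\frac7{24}z+\cdots$ is a convergent power series with positive coefficients. Taking $z=1/n$ gives $g_n=\gamma(1/n)$ for $n\ge2$. Since $g_1=e-1>e-2=g_2$ and $ep_n=1+g_n/n$, all the claims follow.

b) The number $\kappa_n=n(n+1)(g_n-g_{n+1})$ is the slope of the chord of $\gamma$ over $[1/(n+1),1/n]$. As $\gamma$ is strictly convex, $\kappa_n$ decreases with $n$ and exceeds $\gamma'(0)=7/24$. This is the lower bound. For the upper bound, $S_2=1$, $S_3=4/3$, $S_4=27/16$ and (\ref{eq:e}) give $g_2-g_3=1-e/3<1/8$, and $\kappa_n\le\kappa_3=12-17e/4<1/2$ for $n\ge3$.

c) Directly, $x_1=1/2$ and $x_2=x_3=1/3$. For $n\ge2$ we have $1-g_n\ge3-e>2/9$, and
\[
ex_n=1-\frac{1-g_n}{n+1}<1 .
\]
By this formula, $x_n\le x_{n+1}$ is equivalent to $(n+1)(g_n-g_{n+1})\le1-g_n$. For $n\ge3$ the left side is less than $(n+1)/(2n^2)\le2/9$, by b).
\end{IEEEproof}

\begin{property}\label{pr:H}
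For $1\le k\le n$ let $Q_k(n,r)=\E[(\cS_{n,r})_k]/(n+1)_k$. Then:
\begin{enumerate}
\item[a)] $D_{n,r}H=\sum_{k=1}^nQ_k(n,r)/k$;
\item[b)] $Q_k(n)=x_nx_{n-1}\cdots x_{n-k+1}$;
\item[c)] $Q_k(n,r)\ge(1-ky)\,Q_k(n)$ if $1\le r<n$ and $y=(n-r)/r$.
\end{enumerate}
\end{property}
\begin{IEEEproof}
a) It suffices to set $s=\cS_{n,r}$ and take expectations in the identity
\[
H(n)-H(n-s)=\sum_{k=1}^n\frac{(s)_k}{k\,(n+1)_k},\qquad 0\le s\le n .
\]
Both sides vanish at $s=0$. When $s<n$ is replaced by $s+1$, the left side grows by $1/(n+1-s)$. Since $(s+1)_k-(s)_k=k(s)_{k-1}$, the right side grows by
\[
\sum_{k=1}^n\frac{(s)_{k-1}}{(n+1)_k}
=\frac1{n+1-s}\sum_{k=1}^n\left(\frac{(s)_{k-1}}{(n+1)_{k-1}}-\frac{(s)_k}{(n+1)_k}\right)=\frac1{n+1-s}.
\]

b) We have $\E[(\cS_{n,r})_k]=(n)_k\,q_k(n,r)$, where $q_k(n,r)$ is the probability that $k$ specified tags all succeed. This probability is zero for $k>r$, and otherwise
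\begin{equation}
q_k(n,r)=\frac{(r)_k}{r^k}\left(1-\frac kr\right)^{n-k}. \label{eq:q}
\end{equation}
For $r=n$, conditioning on the successes one at a time gives $q_k(n)=p_np_{n-1}\cdots p_{n-k+1}$. Since $x_i=p_i\,i/(i+1)$, multiplying by $(n)_k/(n+1)_k$ gives the claim.

c) If $k>r$, then $ky>1$ and the claim is trivial. If $k\le r$, then $q_k(r)\ge q_k(n)$ because $p_i$ is decreasing. By (\ref{eq:q}) and Bernoulli's inequality,
\[
q_k(n,r)=q_k(r)\left(1-\frac kr\right)^{n-r}\ \ge\ q_k(n)\left(1-\frac kr\right)^{n-r}\ \ge\ q_k(n)(1-ky).
\]
Multiplying by $(n)_k/(n+1)_k$ completes the proof.
\end{IEEEproof}

\end{document}
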